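# Boltzmann machines for the relativistic Hopfield network via the Klein–Gordon equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hopfield network is the marginal of a Boltzmann machine whose weights are the patterns, at every temperature and load. We ask whether this remains true for the relativistic cost function $-\frac N\lambda\sqrt{1+\lambda|m|^2}$, $\lambda>0$, when the hidden layer may carry an arbitrary joint prior. For priors that must serve all Boolean weights we find two sharp thresholds as $N\to\infty$. At load $P/N\to\alpha$, on the states with $|m|^2\le u$, the best uniform error in the cost function is exponentially small if $\alpha\lambda\sqrt{1+\lambda u}<2\beta$ and extensive if the inequality is reversed. At fixed $P$, an exact machine exists for $\beta>\beta_*(P,\lambda)$ and not for $\beta<\beta_*(P,\lambda)$, where $\beta_*\sim\frac\pi2\sqrt{\lambda P}$ as $P\to\infty$. For priors tailored to one random draw of the patterns, the first threshold persists (with $u=1$) to leading order at small load, and the second keeps its order $\sqrt P$.

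## 1 Introduction

Much of the statistical mechanics of machine learning rests on one identity. If a layer of binary neurons is coupled to a layer of Gaussian hidden units, and the latter are integrated out, the result is a Hopfield network whose patterns are the weights of the machine [2]. This identity carries results on retrieval over to learning, and it allows the network to be sampled one layer at a time.

Barra, Beccaria and Fachechi [1] start from this duality. They then use a Hamilton–Jacobi analogy to replace the quadratic cost function by a relativistic one, whose many-body terms alternate in sign. The resulting network has been solved rigorously at low storage [3], studied at high storage under replica symmetry [4], and extended to correlated patterns [5]. One question seems not to have been raised: *is the relativistic network still a Boltzmann machine?*

The literature on machines with general priors mostly runs the other way, fixing the prior and deriving the visible interactions [6, 7, 8]. Bulso and Roudi [7] point out that Marcinkiewicz's theorem limits the possible outcomes. Analytic obstructions of that kind say nothing about approximations. Nor do they apply to Boolean weights, for which the magnetizations take finitely many values.

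The closest work we know is by Liggett, Steif and Tóth [9], who use moment problems to decide when a mean-field model is a mixture of product measures. They prove this for quadratic ferromagnetic Hamiltonians and give counterexamples with three-body terms. For one pattern our exact problem is of their type. Our concern is the dependence on the number of patterns.

We show that the relativistic duality has a capacity. Up to an explicit critical load, a truncated solution of the Klein–Gordon equation gives a prior with exponentially small error. Beyond that load, every prior meant to serve all weights makes an extensive error, whatever interactions or further layers produce it. Exact duality is far more fragile: for large $\beta$ it holds only up to about $4\beta^2/(\pi^2\lambda)$ patterns, however many neurons there are.

Section 2 sets up the problem and decomposes the relativistic Boltzmann factor. Section 3 treats high storage (Theorems 1 and 2). Section 4 treats exact duality (Theorems 3 and 4). Section 5 discusses the scope of the results.

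## 2 A primer on hidden layers: Gaussian priors and relativistic weights

Let $\sigma\in\{\pm1\}^N$ be the neurons and $\xi_i\in\{\pm1\}^P$ the pattern entries at site $i$. Put $M=\sum_i\sigma_i\xi_i$, so that $m=M/N$ is the vector of Mattis magnetizations. *Random patterns* have independent uniform entries.

**Definition 1.** For $\lambda>0$, the relativistic Hopfield network [1] has Hamiltonian
$$H=-NF(m),\qquad F(m)=\lambda^{-1}\sqrt{1+\lambda|m|^2}.$$
At inverse temperature $\beta>0$ its Boltzmann factor is $e^{-\beta H}=e^{tE}$, where
$$b=\lambda^{-1/2},\qquad t=b\beta,\qquad a=bN,\qquad E=E(M)=\sqrt{a^2+|M|^2}.$$

Thus $t$, $a$, $M$ and $E$ play the roles of time, mass, momentum and energy.

**Definition 2.** A *prior* is a nonzero positive measure $\rho$ on $\mathbb R^P$. The machine with prior $\rho$ and weights $\xi$ gives $\sigma$ the marginal weight
$$W_\rho(M)=\int e^{\sum_{i,\mu}\sigma_i\xi_i^\mu z_\mu}\rho(dz)=\int e^{z\cdot M}\rho(dz).$$
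The prior is *exact* on a finite set $A\subset\mathbb R^P$ if $W_\rho=e^{tE}$ on $A$. The *mismatch* on $A$ is
$$\Delta(A)=\inf_\rho\,\max_{M\in A}\,|\log W_\rho(M)-tE(M)|.$$

Priors need not be normalized or factorized. The definition therefore covers machines of any depth, provided that the visible neurons enter the energy only through a term $z\cdot M$.

Two choices of $A$ matter.

- A prior chosen before learning must serve all weights. Then $M$ ranges over $\Lambda_N=\{-N,-N+2,\dots,N\}^P$. For the classical Hopfield network a Gaussian prior is exact on this set.
- A prior *tailored* to given patterns need only serve $\mathcal M(\xi)=\{\sum_i\sigma_i\xi_i:\sigma\in\{\pm1\}^N\}$. Up to scaling $\rho$, exactness here means that the visible marginal is the Gibbs measure.

We shall use the average over the unit sphere of $\mathbb R^d$,
$$S_d(x)=\int e^{x\omega_1}d\omega=\sum_{n\ge0}\frac{\Gamma(d/2)\,(x/2)^{2n}}{n!\,\Gamma(n+d/2)}.$$
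With $\nu=(P+1)/2$ and $l$ running over integers, define
$$k(s)=2\pi^{1-\nu}\sum_{l\ge\nu}\frac{(a/2)^{2l}s^{\,l-\nu}}{l!\,\Gamma(l-\nu+1)},\qquad h(y)=2t\Big(\frac a{2\pi}\Big)^{\nu}\frac{K_\nu\big(a\sqrt{t^2+|y|^2}\big)}{(t^2+|y|^2)^{\nu/2}}.$$
Here $K_\nu$, and $J_\nu$ below, are the usual Bessel functions [10]. The kernels $k$ and $h$ are classical propagators of a relativistic particle.

**Proposition 1.** *For all $M\in\mathbb R^P$,*
$$e^{tE}=\int_{|z|<t}t\,k(t^2-|z|^2)\,e^{z\cdot M}dz+2\sum_{0\le l<\nu}\frac{(at)^{2l}}{(2l)!}S_{2l+1}(t|M|)-\int_{\mathbb R^P} h(y)e^{iy\cdot M}dy.\tag{2.1}$$
*The first two terms add up to $2\cosh(tE)$.*

*Proof.* The last integral equals $e^{-tE}$ [11, Section 7.11]. The binomial theorem and the identity $(2n)!=4^nn!\,\Gamma(n+\frac12)/\sqrt\pi$ give
$$\cosh(tE)=\sum_{l\ge0}\frac{(at)^{2l}}{(2l)!}S_{2l+1}(t|M|).$$
For $l\ge\nu$, project the uniform law on the sphere of radius $t$ in $\mathbb R^{2l+1}$ onto $\mathbb R^P$. The image has Laplace transform $S_{2l+1}(t|M|)$ and density
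$$\frac{\Gamma(l+\frac12)}{\pi^{P/2}\,\Gamma(l-\nu+1)}\,t^{1-2l}(t^2-|z|^2)^{l-\nu},\qquad |z|<t.$$
Summing over $l\ge\nu$ gives the first term of (2.1). ∎

Only the first term of (2.1) is visibly the transform of a prior. The second term is the source of the threshold in Section 3, and the third of the threshold in Section 4.

## 3 A Boltzmann formulation of the (high-storage) relativistic networks

### 3.1 Preliminary definitions regarding the (approximate) duality

In this section $N\to\infty$ and $P/N\to\alpha\in[0,\infty)$. Positive constants $c,C$ do not depend on $N$.

**Definition 3.** For $u>0$, the *energy window* and the *critical load* are
$$\Lambda_N(u)=\{M\in\Lambda_N:|M|^2\le uN^2\},\qquad \alpha_c(u)=\frac{2\beta}{\lambda\sqrt{1+\lambda u}}.$$

For orthogonal patterns, the window $u=1$ contains every configuration.

A coordinate of a uniform point on the unit sphere of $\mathbb R^d$ has density proportional to $(1-v^2)^{(d-3)/2}$. Laplace's method therefore gives, locally uniformly in $x\ge0$,
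$$\frac1d\log S_d(dx)\to G(x):=\max_{|v|<1}\Big[xv+\tfrac12\log(1-v^2)\Big]=\frac12\Big[Q-1-\log\frac{1+Q}2\Big],\quad Q=\sqrt{1+4x^2}.\tag{3.1}$$
In particular $xG'(x)=(Q-1)/2$, so that
$$xG'(x)\,\big(1+xG'(x)\big)=x^2.\tag{3.2}$$

### 3.2 Construction of the prior via Klein–Gordon PDE

The idea is to continue the density in (2.1) outside the light cone $|z|=t$ for as long as it stays positive.

Let $P\ge3$ be odd, so that $\nu$ is an integer. Then $k$ is entire, and
$$4sk''+4(\nu+1)k'=a^2k,\qquad k(-\tau^2)=(2\pi)^{1-\nu}(a/\tau)^\nu J_\nu(a\tau).$$
By the first identity, $U(t,z)=t\,k(t^2-|z|^2)$ solves the Klein–Gordon equation $\partial_t^2U-\nabla^2U=a^2U$.

Let $j_\nu$ be the first positive zero of $J_\nu$, and put $\ell=j_\nu/a$ and $r=r(t)=\sqrt{t^2+\ell^2}$. By the second identity, $U$ is positive for $|z|<r$ and vanishes at $|z|=r$. Hence
$$\rho_t(dz)=U(t,z)\,\mathbf 1_{\{|z|<r\}}\,dz\tag{3.3}$$
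is a prior.

**Proposition 2.** *For all $M\in\mathbb R^P$,*
$$0\le W_{\rho_t}(M)-2\sinh(tE)\le\frac{e^{tE}}E\int_t^\infty e^{-sE}\,\Sigma(s)\,ds,\tag{3.4}$$
*where*
$$\Sigma(s)=\frac{j_\nu|J_\nu'(j_\nu)|\,(a/\ell)^\nu}{(2\pi)^{\nu-1}}\;\frac{2\pi^{P/2}}{\Gamma(P/2)}\;s\,r(s)^{P-2}\,S_P\big(r(s)|M|\big).$$

*Proof.* Write $W(t)=W_{\rho_t}(M)$. On the sphere $|z|=r$ we have
$$U=0,\qquad \partial_tU=2t^2k'(-\ell^2),\qquad \partial_{|z|}U=-2tr\,k'(-\ell^2).$$
Differentiate $W$ twice, using $r'=t/r$, and apply Green's identity:
$$W''-E^2W=\Big(\frac{2t^3}r-2tr\Big)k'(-\ell^2)\int_{|z|=r}e^{z\cdot M}dS=-\Sigma(t).$$
The last step uses $2\ell^2k'(-\ell^2)=(2\pi)^{1-\nu}(a/\ell)^\nu j_\nu|J_\nu'(j_\nu)|$.

The function $\Sigma$ is increasing and at most a polynomial times $e^{s|M|}$, and $|M|<E$. So
$$R(t)=\frac1{2E}\int_0^\infty\big(e^{-E|t-s|}-e^{-E(t+s)}\big)\Sigma(s)\,ds$$
is a nonnegative solution of the same equation. Reflecting the part $s<t$ about $t$ shows that $R(t)$ is at most the right side of (3.4). In particular $R(t)=o(e^{tE})$ as $t\to\infty$.

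Since $W(0)=R(0)=0$, the difference $W-R$ is a multiple of $\sinh(tE)$. By Proposition 1, $W(t)$ differs from $2\cosh(tE)$ by the terms $l<\nu$ and by the integral over $t<|z|<r$. Both are at most a polynomial in $t$ times $e^{t|M|}$. Letting $t\to\infty$ shows that the multiple is $2$. ∎

**Proposition 3.** *If $\alpha<\alpha_c(u)$, then for large $N$ there is a prior with $|\log W_\rho(M)-tE|\le e^{-cN}$ for all real $M$ with $|M|^2\le uN^2$.*

*Proof.* A prior that works in dimension $P'\ge P$ projects to one that works in dimension $P$. So we may assume that $P$ is odd and $\alpha>0$, and use (3.3). By (3.4) it suffices to show that $\int_t^\infty e^{-sE}\Sigma(s)\,ds$ is exponentially small.

We use the standard facts $j_\nu/\nu\to1$ and $|J_\nu'|\le1$ [10]. Put $x=s/\ell$ and $\gamma=E/a\in[1,\sqrt{1+\lambda u}]$. Stirling's formula gives, uniformly in $x$ and $\gamma$,
$$e^{-sE}\Sigma(s)\le e^{o(P)}\Big(\frac{e(1+x^2)}2\Big)^{P/2}S_P\Big(j_\nu\sqrt{(1+x^2)(\gamma^2-1)}\Big)\,e^{-j_\nu\gamma x}.$$
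We have $S_P(y)\le e^y$, and $\gamma-\sqrt{\gamma^2-1}$ is bounded away from zero. So the right side is at most $e^{-cPx}$ for $x\ge X$, where $X$ is a large constant.

For $x\le X$, (3.1) shows that the right side equals $\exp(\frac P2\Psi+o(P))$, where
$$\Psi(x,\gamma)=\log\frac{1+x^2}{1+Q}+Q-\gamma x,\qquad Q^2=1+(1+x^2)(\gamma^2-1).$$
At $x=\gamma$ we have $Q=\gamma^2$ and $\Psi=0$. Moreover
$$\partial_x\Psi=\frac{xQ-[\gamma(1+x^2)-x]}{1+x^2},\qquad [\gamma(1+x^2)-x]^2-x^2Q^2=(1+x^2)(x-\gamma)^2.$$
The bracket is positive, so $\Psi<0$ for $x>\gamma$.

The integration starts at $x=t/\ell$, which tends to $2\beta/(\lambda\alpha)>\sqrt{1+\lambda u}$. By compactness $\Psi\le-c$ on the whole range $t/\ell\le x\le X$. ∎

### 3.3 Obstruction to all priors via spherical averages

We say that a set $A$ is *$\delta$-dense for* a set $B$ if every point of $B$ is within distance $\delta$ of a point of $A$.

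**Proposition 4.** *Let $\kappa,v_0,\varepsilon>0$ with $2\kappa<\lambda\sqrt{1+\lambda v_0^2}$. There is $\delta>0$ with the following property. Let $P>1/\delta$, and let $B\subset\mathbb R^P$ be a ball of radius $\varepsilon$ whose centre has norm $v_0$. If $A$ is $\delta$-dense for $B$, then for every prior $\rho$,*
$$\sup_A|\psi-\kappa F|\ge\delta,\qquad\text{where }\ \psi(m)=\frac1P\log\int e^{Pw\cdot m}\rho(dw).$$

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$, and hence $P\to\infty$. After a rotation, the centre of $B$ is $(v_0,0,\dots,0)$.

*Step 1: from $A$ to the ball.* Let $m\in B$ be at distance more than $2\delta$ from $\partial B$. For each unit vector $e$, some $x\in A$ lies within $\delta$ of $m+2\delta e$. It satisfies $|x-m|\le3\delta$ and $e\cdot(x-m)>0$. So $m$ is in the convex hull of the points of $A$ within $3\delta$ of it. Since $\psi$ is convex and $F$ is $b$-Lipschitz, $\psi(m)\le\kappa F(m)+O(\delta)$.

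If $m$ is at distance more than $4\delta$ from $\partial B$, choose $x\in A$ within $\delta$ of $m$. Then
$$\psi(m)\ge2\psi(x)-\psi(2x-m)\ge\kappa F(m)-O(\delta).$$
Thus $\psi=\kappa F+o(1)$ uniformly on the concentric ball of radius $\varepsilon/2$.

*Step 2: a dominant shell.* Write $m=(v,m')$, $y=|m'|$, $w=(w_1,w')$ and $r=|w'|$. Averaging $e^{P\psi}$ over the direction of $m'$ gives
$$\int e^{Pw_1v}S_{P-1}(Pry)\,\rho(dw)=e^{P(\kappa F(v,y)+o(1))}\quad\text{for }(v-v_0)^2+y^2\le\varepsilon^2/4.\tag{3.5}$$
Put $y_0=\varepsilon/4$. Let $\varpi$ be the law of $(w_1,r)$ under the normalized integrand at $(v_0,y_0)$.

Apply (3.5) at $(v_0\pm\varepsilon/4,y_0)$ and at $(v_0,2y_0)$, and use $S_d(2x)\ge S_d(x)^2$. This shows that $e^{\pm P\varepsilon w_1/4}$ and $S_{P-1}(Pry_0)$ have $\varpi$-means at most $e^{CP}$. By Markov's inequality and (3.1), a fixed rectangle has $\varpi$-mass at least $\frac12$.

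Some square of side $1/P$ in this rectangle has mass at least $cP^{-2}$. Along a subsequence these squares converge to a point $(\bar w,\bar r)$. Keeping only that square in (3.5) yields, for $(v,y)$ near $(v_0,y_0)$,
$$\kappa F(v,y)-\kappa F(v_0,y_0)\ge\bar w(v-v_0)+G(\bar ry)-G(\bar ry_0).\tag{3.6}$$

*Step 3: comparing curvatures.* Put $\gamma=\sqrt{1+\lambda(v_0^2+y_0^2)}$, $\zeta=\sqrt{1+\lambda y^2}$ and $\zeta_0=\sqrt{1+\lambda y_0^2}$. Equality holds in (3.6) at $(v_0,y_0)$, so $\bar w=\kappa v_0/\gamma$.

On the curve $v=v_0\zeta/\zeta_0$ we have $\kappa F-\bar wv=\kappa\zeta_0\zeta/(\lambda\gamma)$. Hence $\kappa\zeta_0\zeta/(\lambda\gamma)-G(\bar ry)$ has a local minimum at $y_0$. Applying $y\partial_y$ to its two terms gives
$$f_1=\frac{\kappa\zeta_0y^2}{\gamma\zeta},\qquad f_2=\bar ry\,G'(\bar ry).$$
At $y_0$ we must have $f_1=f_2=\kappa y_0^2/\gamma$ and $f_1'\ge f_2'$. Direct differentiation and (3.2) give
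$$\frac{yf_1'}{f_1}=1+\frac1{1+\lambda y^2},\qquad\frac{yf_2'}{f_2}=1+\frac1{1+2f_2}.$$
Therefore $\lambda y_0^2\le2\kappa y_0^2/\gamma$. This says $2\kappa\ge\lambda\gamma$, contrary to the hypothesis. ∎

### 3.4 The critical load

The change of variables $w=Nz/P$ gives
$$\log W_\rho(M)-tE=P\Big(\psi(m)-\frac{\beta N}PF(m)\Big),\tag{3.7}$$
so Proposition 4 is to be used with $\kappa=\beta/\alpha$.

Let $\alpha>\alpha_c(u)$. Choose $v_0<\sqrt u$ with $2\kappa<\lambda\sqrt{1+\lambda v_0^2}$, and $\varepsilon<\min(\frac12,\sqrt u-v_0)$. Centre $B$ at $v_0P^{-1/2}(1,\dots,1)$. For large $N$ this ball lies in $[-1,1]^P$, and $\Lambda_N(u)/N$ is $(\sqrt P/N)$-dense for it. Since $\sqrt P/N\to0$, Propositions 3 and 4 prove our first result.

**Theorem 1.** *Let $\beta,\lambda,u>0$ and $P/N\to\alpha\in[0,\infty)$. There is $c>0$ such that, for all large $N$,*
$$\Delta(\Lambda_N(u))\le e^{-cN}\ \text{ if }\alpha<\alpha_c(u),\qquad \Delta(\Lambda_N(u))\ge cN\ \text{ if }\alpha>\alpha_c(u).$$

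Now take random patterns, $\alpha>0$, and all $2^N$ configurations. We have $|m|^2\le\|\xi\|_{\rm op}^2/N$, and the right side tends to $(1+\sqrt\alpha)^2$ in probability [12]. So any window with $u>(1+\sqrt\alpha)^2$ contains $\mathcal M(\xi)$ with probability tending to one.

For a converse that covers tailored priors, let $\mathcal Z$ be the convex hull of $\mathcal M(\xi)/N$. Its points are $N^{-1}\sum_is_i\xi_i$ with $|s_i|\le1$. Independent spins with means $s_i$ have a magnetization at mean square distance at most $P/N$ from that point. So $\mathcal M(\xi)/N$ is $\sqrt{P/N}$-dense for $\mathcal Z$.

Next we find a ball in $\mathcal Z$. Its support function at a unit vector $e$ is
$$N^{-1}\sum_i|\xi_i\cdot e|\ \ge\ N^{-1}\sum_i\min(|\xi_i\cdot e|,1).$$
Since $\mathbb E(\xi_i\cdot e)^4\le3$, the Paley–Zygmund inequality shows that the right side has mean at least $\frac3{32}$. By symmetrization and contraction [13], its maximal deviation from the mean over all $e$ has expectation at most $4\sqrt{P/N}$. By the bounded differences inequality, this maximal deviation concentrates.

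Hence, for small $\alpha$ and with probability tending to one, $\mathcal Z$ contains the centred ball of radius $\frac1{12}$. It also contains a unit vector, because $|m|\ge1$ when $\sigma$ is a pattern. By convexity, for each $v_0\in(0,1)$ it contains a ball of radius $(1-v_0)/12$ whose centre has norm $v_0$.

If $2\kappa<\lambda\sqrt{1+\lambda}$, we can choose $v_0<1$ as in Proposition 4. The resulting $\delta$ depends only on $\kappa$ and $\lambda$, and the density condition holds once $\sqrt\alpha<\delta$. With (3.7) we obtain the following.

**Theorem 2.** *Let the patterns be random and $P/N\to\alpha>0$. The following hold with probability tending to one.*

1. *If $\alpha\lambda\sqrt{1+\lambda(1+\sqrt\alpha)^2}<2\beta$, then $\Delta(\mathcal M(\xi))\le e^{-cN}$, and this is achieved by a prior that does not depend on the patterns.*
2. *For each $0<\kappa<\frac12\lambda\sqrt{1+\lambda}$ there is $\alpha_0(\kappa,\lambda)>0$ such that, if $\alpha<\alpha_0$ and $\beta=\kappa\alpha$, then $\Delta(\mathcal M(\xi))\ge cN$.*

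**Remark 1.** The two parts match as $\alpha\to0$. The critical value of $\beta/\alpha$ tends to $\frac12\lambda\sqrt{1+\lambda}$, whether or not the prior is tailored.

## 4 A Boltzmann formulation of the (low-storage) relativistic networks

At fixed $P$, Theorem 1 with $u=P$ gives an exponentially small mismatch on $\Lambda_N$ at every temperature. We now ask when there is an exact prior.

### 4.1 Preliminary definitions regarding the (exact) duality

In Sections 4.1 and 4.2, constants $c,C$ may depend on $P$, $t$ and $\lambda$. Write $\tau(x)=\sqrt{t^2-|x|^2}$ and $\tau(iy)=\sqrt{t^2+|y|^2}$. The norms below are of the kind used in weighted potential theory [14].

**Definition 4.** Let $\mathcal P_N$ be the complex span of the functions $e^{M\cdot z}$ with *frequencies* $M\in\Lambda_N$. Put
$$\|p\|_N^+=\max_{|x|\le t}|p(x)|e^{bN\tau(x)},\qquad\|p\|_N^-=\max_{y\in\mathbb R^P}|p(iy)|e^{-bN\tau(iy)},$$
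$$\Theta(t)=\sup_{N\ge1}\ \sup_{0\ne p\in\mathcal P_N}\frac1N\log\frac{\|p\|_N^-}{\|p\|_N^+}.$$
Let $L$ be the linear functional on $\mathcal P_N$ with $L(e^{M\cdot z})=e^{tE(M)}$. The three terms of (2.1) split it as $L=L_++L_0-L_-$.

For $p\in\mathcal P_N$, the function $e^{N\sum_\mu z_\mu}p$ is a polynomial of degree at most $N$ in each $e^{2z_\mu}$. So $|p|$ has period $i\pi$ in each variable. Bernstein's growth estimate for polynomials bounded on an interval, applied to one variable at a time, gives
$$|p(z)|\le\exp\Big(N\sum_\mu(|\mathrm{Re}\,z_\mu|+C_r)\Big)\max_{[-r,r]^P}|p|,\qquad z\in\mathbb C^P,\tag{4.1}$$
where $C_r$ depends only on $r>0$. In particular $\Theta(t)$ is finite.

Since $\partial_t\tau(x)\ge1$, we have $\Theta(t')\le\Theta(t)-b(t'-t)$ for $t'>t$. Testing with $\prod_\mu\sinh z_\mu$ shows that $\Theta(t)>0$ for small $t$. So there is a unique $t_*\in(0,\infty)$ with
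$$\Theta(t)>0\ \text{ for }t<t_*,\qquad\Theta(t)<0\ \text{ for }t>t_*.\tag{4.2}$$

### 4.2 Construction of the threshold via weighted polynomials

**Proposition 5.** *For large $N$ and all $p\in\mathcal P_N$,*
$$|L_0(p)|\le e^{-cN}\|p\|_N^+,\qquad|L_+(p)|\le N^C\|p\|_N^+,\qquad|L_-(p)|\le N^C\|p\|_N^-.$$
*If $p\ge0$ on the ball $|x|\le t$, then also $L_+(p)\ge N^{-C}\|p\|_N^+$.*

*Proof.* Normalize $\|p\|_N^+=1$.

*Step 1: $p$ is small even on the light cone.* We claim that there is $\varepsilon>0$ such that
$$|p(\zeta e)|\le e^{-cN}\quad\text{for real unit vectors $e$ and all $\zeta\in\mathbb C$ within $\varepsilon$ of }[0,t].\tag{4.3}$$
Fix $s_1\in[-t/4,t]$. On the unit disc consider the subharmonic function
$$\varphi(\omega)=N^{-1}\log|p((s_1+t\omega/4)e)|.$$
By (4.1), $\varphi\le C_0$ for a positive constant $C_0$. At $\omega=-s\in[-1,0]$ we have $\tau\ge t\sqrt{s/8}$, so $\varphi\le-\pi c_0\sqrt s$ with $c_0=bt/(\pi\sqrt8)$.

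On the disc slit along $[-1,0]$, compare $\varphi$ with the harmonic function
$$\mathrm{Re}\big[c_0\sqrt\omega\log\omega+(C_0+\pi c_0)(2\sqrt\omega-\omega)\big].$$
On both sides of the slit this function is at least $-\pi c_0\sqrt s$. On the circle it is at least $C_0$, because $2\cos(\phi/2)-\cos\phi\ge1$ for $|\phi|\le\pi$. So it dominates $\varphi$.

The logarithm makes it negative at some small $\omega_0>0$, hence at most $-c$ near $\omega_0$. The points $s_1+t\omega_0/4$ cover $[0,t]$, which proves (4.3).

*Step 2: $L_0$.* Let $d\in\{P,P+1\}$ be odd. Let $\varpi$ be the projection onto $\mathbb R^P$ of the uniform law on the sphere of radius $t$ in $\mathbb R^d$. By repeated use of $S_{d-2}(x)=S_d(x)+xS_d'(x)/(d-2)$, the number $L_0(p)$ is a combination of boundedly many derivatives
$$\partial_s^j\big|_{s=1}\int p(sz)\,\varpi(dz),$$
with coefficients polynomial in $N$. Cauchy's estimates and (4.3) give the bound.

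*Step 3: $L_+$.* The series for $k$ gives $k(\tau^2)\le N^Ce^{a\tau}$, and hence the upper bound. When $\tau$ is bounded away from zero, the single term $l=\lceil a\tau/2\rceil$ gives $k(\tau^2)\ge N^{-C}e^{a\tau}$.

Let $p\ge0$ on the ball, and let $\|p\|_N^+$ be attained at $x_0$. Then $p(x_0)=e^{-a\tau(x_0)}$, so (4.3) forces $\tau(x_0)\ge c/b$. On the cube of side $1/N$ centred at $x_0$, the function $a\tau$ therefore varies by $O(1)$, and $p\le Cp(x_0)$.

Markov's polynomial inequality in the variables $e^{2x_\mu}$ gives $|\nabla p|\le CN^3p(x_0)$ on that cube. So $p\ge p(x_0)/2$ on a cube of side $cN^{-3}$, which contributes at least $N^{-C}$ to $L_+(p)$.

*Step 4: $L_-$.* Since $K_\nu(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$ as $x\to\infty$, we have, uniformly in $y$ and $N$,
$$h(y)\asymp N^{P/2}\,\tau(iy)^{-(P+2)/2}\,e^{-a\tau(iy)}.\tag{4.4}$$
By periodicity, $|p(iy)|\le\|p\|_N^-\exp\big(a\min\{\tau(iy),\sqrt{t^2+\pi^2P/4}\}\big)$. Integrating against (4.4) finishes the proof. ∎

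**Corollary 1.** *If $t>t_*$, then for large $N$ there is a prior with finitely many atoms, all in $|z|\le t$, that is exact on $\Lambda_N$.*

*Proof.* Since $\Theta(t)<0$, Proposition 5 gives $L(p)\ge0$ for all $p\in\mathcal P_N$ that are nonnegative on the ball. The vectors $(e^{M\cdot x})_{M\in\Lambda_N}$ with $|x|\le t$ form a compact subset of the open positive orthant, so they generate a closed convex cone. By the separation theorem, $(e^{tE(M)})_{M\in\Lambda_N}$ lies in this cone. ∎

We state the converse in a form that also covers tailored priors.

**Proposition 6.** *Let $D\in\{2,4\}$, $\theta\in(0,1]$ and $n\in\mathbb N$. Suppose that some $q$ with frequencies in $D\mathbb Z^P\cap[-\theta n,\theta n]^P$ satisfies $\|q\|_n^->\|q\|_n^+$. Then, for large $N$ and every coset $\mathcal C\subset(N+2\mathbb Z)^P$ of $D\mathbb Z^P$, no prior is exact on $\mathcal C\cap[-\theta N,\theta N]^P$.*

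*Proof.* An exact prior gives $L(p)=\int p\,d\rho\ge0$ whenever $p\ge0$ on $\mathbb R^P$ and its frequencies lie in the stated set. We construct such a $p$ with $L(p)<0$.

*Step 1: fixing the signs of $q$.* Replacing $(q,n)$ by $(q^j,jn)$, we may assume $\|q\|_n^->4\|q\|_n^+$. Split $q$ into its even and odd parts, and split the coefficients into real and imaginary parts. None of the four pieces has a larger $+$ norm than $q$, so one of them still satisfies the hypothesis. Its fourth power is nonnegative on both $\mathbb R^P$ and $i\mathbb R^P$. We rename this power $q$, replace $n$ by $4n$, and scale so that $\|q\|_n^+=1<\|q\|_n^-$.

*Step 2: locating the maxima.* Let $\chi(y)=q(iy)e^{-bn\tau(iy)}$. Since $q(iy)$ has period $2\pi/D$ in each variable, every maximizer of $\chi$ has $|y_\mu|\le\pi/D$ for all $\mu$.

Equality is impossible. Otherwise a shift by one period would give a second maximizer, with $y_\mu$ reversed. The derivative $\partial_{y_\mu}\log q(iy)$ would be the same at both points, yet equal to $bn\,y_\mu/\tau(iy)\neq0$ at each. So all maximizers lie in the interior of a closed centred cube $\mathcal Q\subset(-\pi/D,\pi/D)^P$.

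*Step 3: moving to the coset.* Take $M_0\in\mathcal C\cap[0,D)^P$; there are finitely many possibilities. Multiply $e^{-iM_0\cdot y/2}$ by an even cutoff, extend it periodically, and apply Fejér's theorem. This gives $f$ with real coefficients and frequencies in $D\mathbb Z^P$ such that $|f(iy)-e^{-iM_0\cdot y/2}|\le\frac14$ on $\mathcal Q$.

Then $g=e^{M_0\cdot z}f^2$ is nonnegative on $\mathbb R^P$, and $\mathrm{Re}\,g(iy)\ge\frac7{16}$ on $\mathcal Q$. Put $p=gq^j$ with $j=\lfloor N/n\rfloor-j_0$. For a large fixed $j_0$, its frequencies lie in $\mathcal C\cap[-\theta N,\theta N]^P$.

*Step 4: evaluating $L(p)$.* We have $\|p\|_N^+\le C$, so $|L_+(p)+L_0(p)|\le N^C$. On the other hand, by (4.4),
$$\mathrm{Re}\,L_-(p)=N^{P/2}\int\chi(y)^j\,\mathrm{Re}\,g(iy)\,h_N(y)\,dy,$$
where $h_N$ lies between two fixed positive continuous integrable functions. Outside $\mathcal Q$ the supremum of $\chi$ is smaller than $\max\chi=\|q\|_n^->1$. So the integral is positive and grows exponentially in $N$. Since $L(p)$ is real, $L(p)<0$ for large $N$. ∎

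If $t<t_*$, then (4.2) provides a function whose square satisfies the hypothesis with $D=2$ and $\theta=1$. Together with Corollary 1, this shows that $t_*$ is the threshold for exact duality on $\Lambda_N$.

### 4.3 Location of the threshold via harmonic measure

Now let $t=r\sqrt P$ with $r$ fixed and $P\to\infty$. In this subsection constants do not depend on $P$.

**The case $r>\pi/2$.** Let $p\in\mathcal P_N$ with $\|p\|_N^+=1$, and put $\varphi=N^{-1}\log|p|$. Then $\varphi\le0$ on the ball $|x|\le t$, which contains $[-1,1]^P$. By (4.1), $\varphi(z)\le\sum_\mu(|\mathrm{Re}\,z_\mu|+C_1)$.

Fix $y\in(0,\pi)^P$. Run independent planar Brownian motions from the points $iy_\mu$ until they leave the strip $0<\mathrm{Im}\,z<\pi$. Let $X_\mu$ be the real parts of the exit points. In each variable $\varphi$ is subharmonic, $i\pi$-periodic and of at most linear growth, so $\varphi(iy)\le\mathbb E\varphi(X)$.

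We have $\mathbb EX_\mu^2=y_\mu(\pi-y_\mu)\le\pi^2/4$, and each moment of $X_\mu$ is bounded uniformly in $y_\mu$. The fourth central moment of $|X|^2$ is therefore $O(P^2)$, which gives $\mathbb P(|X|>t)=O(P^{-2})$. By Cauchy–Schwarz,
$$\varphi(iy)\le\mathbb E\Big[\mathbf 1_{\{|X|>t\}}\sum_\mu(|X_\mu|+C_1)\Big]\le C.$$
Periodicity and continuity extend this bound to all $y$. Hence $\Theta(t)\le C-br\sqrt P<0$ for large $P$.

**The case $r<\pi/2$.** Take equally spaced points $x_1,\dots,x_n$ in $[-T,T]$, and put
$$q_n(z)=\prod_{j=1}^n2\sinh(z-x_j),\qquad V(z)=\int_{-T}^T\log|2\sinh(z-s)|\,ds.$$
As $n\to\infty$, the Riemann sum $\frac{2T}n\log|q_n|$ converges to $V$ at $i\pi/2$. On compact real sets it is uniformly at most $V+o(1)$, as one sees by truncating the logarithm from below.

To estimate $V$ we use
$$\log|2\sinh x|=|x|+\log(1-e^{-2|x|}),\qquad \log(2\cosh x)=|x|+\log(1+e^{-2|x|}).$$
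The two correction terms have integrals $-\pi^2/6$ and $\pi^2/12$ over $\mathbb R$. Also $\int_{-T}^T|x-s|\,ds\le T^2+x^2$. Treating $|x|\le T/2$ and $|x|>T/2$ separately, we get, for all real $x$,
$$V(x)\le T^2-\frac{\pi^2}6+\varepsilon_T+(1+\varepsilon_T)x^2,\qquad V(i\pi/2)\ge T^2+\frac{\pi^2}{12}-\varepsilon_T,$$
where $\varepsilon_T\to0$ as $T\to\infty$.

Test $\Theta$ with $\prod_\mu q_n(z_\mu)\in\mathcal P_n$ at $y=(\frac\pi2,\dots,\frac\pi2)$, and let $n\to\infty$:
$$\Theta(t)\ge\frac P{2T}\Big[\frac{\pi^2}4-2\varepsilon_T-(1+\varepsilon_T)r^2\Big]-b\sqrt P\Big(2r+\frac\pi2\Big).$$
For a large fixed $T$ this is positive when $P$ is large.

The two cases give $t_*\sim\frac\pi2\sqrt P$. Setting $\beta_*=\sqrt\lambda\,t_*$, we have proved the following.

**Theorem 3.** *For every $P\ge1$ and $\lambda>0$ there is $\beta_*(P,\lambda)\in(0,\infty)$ with these properties. If $\beta>\beta_*$, then for all large $N$ some prior is exact on $\Lambda_N$. If $\beta<\beta_*$, then for all large $N$ no prior is. Moreover*
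$$\lim_{P\to\infty}\frac{\beta_*(P,\lambda)}{\sqrt{\lambda P}}=\frac\pi2.$$

### 4.4 Priors tailored to random patterns

The set $\Lambda_N$ includes magnetizations that only strongly correlated patterns can produce. We now show that the order $\sqrt P$ does not come from these. Fix $P$, take random patterns, and put $\theta=1/(4\sqrt P)$. We claim that, with probability tending to one,
$$\mathcal M(\xi)\supset\Big(\sum_i\xi_i+4\mathbb Z^P\Big)\cap[-\theta N,\theta N]^P.\tag{4.5}$$

Group the sites according to the value $\eta\in\{\pm1\}^P$ of $\xi_i$. Each group has $(2^{-P}+o(1))N$ sites. So the support function of $\mathcal Z$ converges uniformly to $\mathbb E|\xi_1\cdot e|$, which is at least $3^{-1/2}>\frac12$ by Hölder's inequality.

Any $M$ on the right of (4.5) has $|M|\le N/4$. Hence $M=\sum_is_i\xi_i$ with $|s_i|\le\frac12$. Choose $\sigma$ whose sum over each group is within $1$ of the corresponding sum of $s$. Each group then contains a number of order $N$ of spins of either sign.

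The difference $M-\sum_i\sigma_i\xi_i$ is bounded independently of $N$. It lies in the lattice generated by the vectors $2\eta$, since that lattice contains $4\mathbb Z^P$. So it is a sum of boundedly many vectors $\pm2\eta$, and each of these is produced by one spin flip. This proves (4.5).

Now take $q=\prod_\mu\sinh^2(2z_\mu)$ and $n=\lceil16\sqrt P\rceil\le17\sqrt P$. The frequencies of $q$ lie in $\{0,\pm4\}^P\subset[-\theta n,\theta n]^P$. Let $t=r\sqrt P$ with $r\le1$.

On the ball $|x|\le t$, the bound $|\sinh x|\le|x|e^{|x|}$ and the inequality of arithmetic and geometric means give $|q|\le(2re^{2r})^{2P}$. At $y=(\frac\pi4,\dots,\frac\pi4)$ we have $|q(iy)|=1$. Therefore
$$\log\frac{\|q\|_n^-}{\|q\|_n^+}\ge-2P\log(2re^{2r})-bn\sqrt P\Big(2r+\frac\pi4\Big)\ge P\big[-2\log(2re^{2r})-51b\big].$$
This is positive when $r$ is below a constant that depends only on $\lambda$. Proposition 6 with $D=4$ gives our last result.

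**Theorem 4.** *For every $\lambda>0$ there is $c_\lambda>0$ with the following property. Fix $P$ and $0<\beta\le c_\lambda\sqrt P$, and take random patterns. Then, with probability tending to one as $N\to\infty$, no prior is exact on $\mathcal M(\xi)$.*

## 5 Conclusions and further questions

The classical Hopfield network is a Boltzmann machine without conditions, whereas the relativistic network is one only when the noise is low compared with the number of patterns. For a prior serving all Boolean weights, approximate duality on the window $|m|^2\le u$ holds up to the load $2\beta/(\lambda\sqrt{1+\lambda u})$. Exact duality requires $\beta$ of order $\sqrt P$. For $\lambda=1$ and $\beta\ge1$, Theorem 2 gives an explicit machine for random patterns, with exponentially small error, at every load $\alpha\le0.9$.

The load threshold comes from the hidden units being classical. If $\Gamma_0,\dots,\Gamma_P$ are anticommuting Hermitian matrices with unit square, Dirac's square root shows that $\exp t(a\Gamma_0+\sum_\mu M_\mu\Gamma_\mu)$ has normalized trace $\cosh(tE)$. Up to a constant factor, a quantum hidden layer therefore reproduces $e^{tE}$ with exponentially small relative error at every load. Machines with quantum hidden units are studied in [15].

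All our negative results assume that the weights of the machine are the patterns, and they do not cover machines with unrelated weights. We have not treated the critical cases $\alpha=\alpha_c$ and $\beta=\beta_*$. For tailored priors, the critical line away from small load and the constant in front of $\sqrt P$ remain open.
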